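# Label-Aware Neural Tangent Kernels and Clique Counting: The Cost of High-Precision Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The label-aware neural tangent kernel LANTK-NTH of Chen, He and Su (2020) is built from a tensor with $n^4$ entries, where $n$ is the sample size. They took $n^4$ to be the cost of exact evaluation, and asked for faster implementations and for affordable versions of higher degree in the labels. We characterize both costs for two-layer networks at high precision. The activation is either sufficiently smooth or ReLU, in which case terms with coinciding inputs are omitted. On well-conditioned data, and given a small data-independent table, the kernel of even label degree $r$ reduces to counting $(r+2)$-cliques. In particular, LANTK-NTH can be computed to $\mathrm{polylog}(n)$ bits in time $O(n^{3.26})$. Conversely, unless the activation is a polynomial of degree at most $r$, four evaluations at inverse-polynomial accuracy count the $(r+2)$-cliques of an arbitrary graph. At polynomial width and $O(\log^2 n)$ bits, hardness persists for independent random inputs in dimension $\Theta(n)$. The lower bounds are reductions and do not cover coarse approximation.

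## 1 Introduction

The neural tangent kernel (NTK) replaces the training of a wide network by one linear system (Jacot et al., 2018). The kernel is fixed before any label is seen, whereas a finite network adapts its features to the labels. Chen, He and Su (2020) proposed to keep the linear system and put the labels into the kernel. Their LANTK-NTH adds a term quadratic in the labels, derived from the neural tangent hierarchy (NTH) of Huang and Yau (2020).

The obstacle is cost. Each of the $n^2$ entries is a sum of $n^2$ four-point Gaussian integrals. Chen et al. concluded that exact evaluation needs order $n^4$ time, evaluated the kernel on ten images, and ran their main experiments with a different one. Two of their closing questions are whether this cost can be reduced, and whether kernels of higher label degree can be computed with reasonable resources.

In this paper, we answer both questions for high-precision evaluation in two-layer networks, the case for which Chen et al. give formulas. Let $K^{[r]}$ be the kernel obtained by continuing their derivation to even label degree $r$, so that $K^{[2]}$ is LANTK-NTH. For the activations of Section 1.2, we prove the following.

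- **The exponent 4 can be beaten.** On well-conditioned data, and given a table of constants, $K^{[r]}$ reduces to counting $(r+2)$-cliques. For $r=2$, this gives $\mathrm{polylog}(n)$ bits in time $O(n^{3.26})$ (Theorem 2.2).
- **Clique counting is necessary.** If the activation is not a polynomial of degree at most $r$, there is a reduction in the other direction (Theorem 3.2). For LANTK-NTH at sufficiently large width, it needs only the prediction at one test point (Theorem 3.4).
- **Random inputs are as hard.** For the same activations, polynomial width and $O(\log^2 n)$ bits, an algorithm that usually succeeds on random unit vectors in dimension $\Theta(n)$ counts cliques in every graph (Theorem 3.5).

The only activations that escape the lower bound for LANTK-NTH are polynomials of degree at most two. For these, square matrix multiplication suffices (Proposition 2.3).

### 1.1 Related Work

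**Corrections to the NTK.** The fourth-order tensor behind LANTK-NTH appears in Huang and Yau (2020) and Dyer and Gur-Ari (2020). Related tensors govern the finite-width predictions of Roberts et al. (2022). We know of no earlier high-precision algorithm for LANTK-NTH with exponent below 4, and of no earlier hardness proof.

**Complexity of kernel methods.** Backurs et al. (2017) and Alman et al. (2020) prove conditional, essentially quadratic lower bounds for problems with label-agnostic kernels. Separating variables by local expansions is the idea of the fast multipole method (Greengard and Rokhlin, 1987). Kozachinskiy et al. (2025) apply fast matrix multiplication to a three-point attention score that factors over pairs by design.

**Clique counting.** We use the algorithms of Nešetřil and Poljak (1985) and Eisenbrand and Grandoni (2004). Our hard datasets adapt the twisted graphs of Cai, Fürer and Immerman (1992). Isolating one term in a combination of graph counts is a theme of Curticapean et al. (2017), and Curticapean (2024) uses twisted graphs for that purpose. Our addition is to store the parity of each gadget in the *label*, which makes the training dynamics independent of the graph.

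**Average-case hardness.** Interpolating from random to worst-case inputs is due to Lipton (1991), with a Gaussian version by Aaronson and Arkhipov (2013). We combine it with Taylor truncation at logarithmic degree, as in Barvinok (2016). Boix-Adserà et al. (2019) prove average-case hardness of clique counting itself.

### 1.2 Preliminaries

Let $f(x)=m^{-1/2}\sum_{l=1}^m a_l\sigma(w_l^\top x)$, with all parameters initialized as independent standard Gaussians. The NTH is given by $K^{(1)}=f$ and

$$K^{(j+1)}(x_1,\dots,x_{j+1})=\big\langle\nabla K^{(j)}(x_1,\dots,x_j),\nabla f(x_{j+1})\big\rangle,$$

where gradients are in the parameters. Each $K^{(j)}$ is a sum over neurons, so $\mathbb E_{\rm init}K^{(j)}=m^{1-j/2}T_j$ with $T_j$ independent of $m$. The symmetry $a\mapsto-a$ gives $T_j=0$ for odd $j$.

Throughout, $r\ge2$ is a fixed even integer and $k=r+2$. The activation is of one of two kinds.

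- It is $k-1$ times continuously differentiable, and it and these derivatives grow at most polynomially.
- It is ReLU. As in Appendix B of Chen et al., we take distributional derivatives, which defines $T_j$ on linearly independent inputs. A repeated input can produce an undefined product of distributions, so for $j\ge4$ we set $T_j=0$ on tuples with a repetition.

Given inputs $x_1,\dots,x_n$ and labels $y\in\{\pm1\}^n$, put $G_{ij}=x_i^\top x_j$, $H_{ij}=T_2(x_i,x_j)$ and $\rho(t)=e^{-tH}y$. Define

$$K^{[r]}=T_2+\sum_{\ell=2,4,\dots,r}m^{-\ell/2}\Delta_\ell,$$

$$\Delta_\ell(x,x')=\sum_{i_1,\dots,i_\ell}T_{\ell+2}(x,x',x_{i_1},\dots,x_{i_\ell})\int_{t_1>\dots>t_\ell>0}\rho_{i_1}(t_1)\cdots\rho_{i_\ell}(t_\ell)\,dt.\tag{1}$$

This is the recipe of Chen et al.: integrate the hierarchy along the NTK residual, replace the initial tensors by their means, and let time tend to infinity. If $d_i$ are the eigenvalues of $H$, the integral for $\ell=2$ has weights

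$$\frac1{d_i(d_i+d_j)}=\frac1{d_id_j}-\frac1{d_j(d_i+d_j)}$$

in the eigenbasis. Thus $K^{[2]}$ is their $K^{(\rm NTH)}$.

The kernel depends on the inputs only through $G$, which costs one matrix product to form. We therefore take $(G,y,m)$ as the input and compare four problems.

- $\mathsf{Kernel}_r$: compute all entries $K^{[r]}(x_i,x_j)$.
- $\mathsf{Align}_r$: compute $y^\top K^{[r]}y$. This is total intra-class similarity minus total inter-class similarity, an unnormalized measure of local elasticity.
- $\mathsf{Clique}_k(N)$: count the $k$-cliques of a $k$-partite graph with parts $V_1,\dots,V_k$ of size $N$.
- $\mathsf{EdgeClique}_k(N)$: count the $k$-cliques through each pair in $V_1\times V_2$.

Counting in a general graph reduces to the partite case by taking $k$ copies of the vertex set. All errors are additive, $\|\cdot\|$ is the operator norm, and constants may depend on $\sigma$ and $r$.

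## 2 Computing Label-Aware NTKs

### 2.1 Label-Aware NTKs via Clique Counting

We aim for error $2^{-b}$ and fix a constant $c\in(0,1/2]$.

**Assumption 1.** We have $G_{ii}\le1/c$, and every principal submatrix of $G$ of order at most $k$ has least eigenvalue at least $c$. Moreover, $H\succeq2^{-b}I$, both $n$ and $m$ are at most $2^b$, and the entries of $G$ have $\mathrm{poly}(b)$ bits.

The first sentence is the type of general-position condition assumed by Chen et al. It implies that $T_j$ is close to a short sum of products of pairwise terms.

**Lemma 2.1 (Pairwise separation).** *Under Assumption 1, for $2\le j\le k$ and $B\ge1$, there are $\mathrm{poly}(B)$ coefficients $c_q=O(1)$ and matrices $M_q^{uv}\in[-1,1]^{n\times n}$ such that, for every tuple of indices,*

$$\Big|T_j(x_{i_1},\dots,x_{i_j})-\sum_qc_q\prod_{1\le u\le v\le j}M_q^{uv}(i_u,i_v)\Big|\le2^{-B}.$$

*The coefficients do not depend on the data. Each matrix entry is computable in $\mathrm{poly}(B,b)$ time.*

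Each product is the weight of a clique in a weighted graph. Let $\omega(p,q,s)$ be the exponent of multiplying an $n^p\times n^q$ matrix by an $n^q\times n^s$ matrix, and let $\omega=\omega(1,1,1)$.

**Theorem 2.2 (Upper bound).** *Suppose Assumption 1 holds. Given a table of $\mathrm{poly}(b)$ bits depending only on $(\sigma,r,c,b)$, one can solve $\mathsf{Kernel}_r$ to error $2^{-b}$ with $\mathrm{poly}(b)$ calls to $\mathsf{EdgeClique}_k(n)$ and $n^{\omega+o(1)}\mathrm{poly}(b)$ further time. The same holds for $\mathsf{Align}_r$ with calls to $\mathsf{Clique}_k(n)$.*

The classical clique algorithm splits the parts into groups of sizes $k_1,k_2,k_3$. One matrix product counts the middle tuples compatible with each pair of outer tuples. Placing $V_1$ and $V_2$ in the outer groups solves $\mathsf{EdgeClique}_k(n)$ in time $n^{\omega(k_1,k_2,k_3)+o(1)}$.

Since $\omega(1,2,1)<3.252$ (Le Gall and Urrutia, 2018), LANTK-NTH takes time $O(n^{3.26})$ for $b=\mathrm{polylog}(n)$. The recent rectangular bound quoted by Chan et al. (2026) gives $\omega(1,2,1)\le25/8$, but we do not rely on it.

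### 2.2 Quadratic Activations

**Proposition 2.3.** *In the setting of Theorem 2.2, if $\sigma$ is a polynomial of degree at most two, then $\mathsf{Kernel}_r$ takes time $n^{\omega+o(1)}\mathrm{poly}(b)$.*

## 3 Counting Cliques with Label-Aware NTKs

Let $\hat\sigma_j=\mathbb E[\sigma(Z)\mathrm{He}_j(Z)]$ for $Z\sim N(0,1)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. If $\sigma$ is not a polynomial of degree at most $r$, we can define

$$p=\min\{j\ge r+1:\hat\sigma_j\ne0\}.$$

For $r=2$, tanh and erf have $p=3$, and ReLU has $p=4$. On unit vectors, $T_2(x,x')=h(x^\top x')$, where

$$h(t)=\sum_{j\ge0}h_jt^j,\qquad h_j=(j+1)\hat\sigma_j^2/j!.$$

Put $\lambda=h(1)-h(0)>0$.

### 3.1 Two Datasets That Differ by a Clique Count

Let $A$ be the adjacency matrix of a $k$-partite graph with $N$ vertices per part. Replace each vertex $U\in V_\alpha$ by a *block* of examples

$$B_U=\big\{(U,s):s\in\{\pm1\}^{[k]\setminus\{\alpha\}}\big\},\qquad y_{(U,s)}=\prod_{\beta\ne\alpha}s_\beta.$$

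There are $n=k2^{k-1}N$ examples, and the labels are balanced.

Let $\Pi$ be the adjacency matrix of the matching $\{1,2\},\{3,4\},\dots$ on $[k]$. Let $\gamma$ be the power of two in $(\frac1{80n},\frac1{40n}]$. Set $\delta=\kappa\gamma$, where $\kappa\le1$ is a sufficiently small constant power of two.

We define two matrices $G^+$ and $G^-$. Their diagonal entries are 1, and entries between distinct examples in the same part are 0. For $U\in V_\alpha$ and $V\in V_\beta$ with $\alpha\ne\beta$,

$$G^\pm_{(U,s),(V,s')}=\gamma\Pi_{\alpha\beta}+\delta\,\chi^\pm_{\alpha\beta}A_{UV}\,s_\beta s'_\alpha.\tag{2}$$

Here $\chi^\pm_{\alpha\beta}=1$, except that $\chi^-_{12}=\chi^-_{21}=-1$. Absolute row sums give $\|G^\pm-I\|\le1/20$, so both are Gram matrices of nearly orthonormal unit vectors. Write $K^\pm$ for the two kernel matrices $K^{[r]}$.

**Proposition 3.1 (An exact identity).** *Suppose $\sigma$ is not a polynomial of degree at most $r$. For large $N$, there are positive numbers $C_n,C'_n=\Theta(n^{-kp/2})$, independent of the graph and of $m$, such that*

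$$y^\top(K^+-K^-)y=m^{-r/2}C_n\cdot\#\{k\text{-cliques}\}$$

*and, for all $(U,V)\in V_1\times V_2$,*

$$\sum_{u\in B_U,\,v\in B_V}y_uy_v(K^+_{uv}-K^-_{uv})=m^{-r/2}C'_n\cdot\#\{k\text{-cliques through }U,V\}.$$

The proof has two main observations. The vector $y$ is an eigenvector of $H$ with eigenvalue $\lambda$ for every graph, so the time integrals in (1) are explicit. Also, the sign change in (2) can be undone on any tuple that misses a part. Only tuples meeting all $k$ parts survive the subtraction.

**Theorem 3.2 (Lower bound).** *Suppose $\sigma$ is not a polynomial of degree at most $r$. There is $c_1>0$ such that, for large $N$ and every $m$, four calls to $\mathsf{Kernel}_r$ with error $c_1m^{-r/2}n^{-kp/2}$ solve $\mathsf{EdgeClique}_k(N)$ in $n^2\,\mathrm{polylog}(nm)$ further time. The same holds for $\mathsf{Align}_r$ and $\mathsf{Clique}_k(N)$. Every call has $n=k2^{k-1}N$ unit inputs, balanced labels, $\|G-I\|\le1/20$ and $H\succeq\lambda I/2$.*

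For LANTK-NTH, it thus suffices to know $\Delta_2$ to within a small multiple of $n^{-6}$ for tanh, or of $n^{-8}$ for ReLU. Theorems 2.2 and 3.2 together give an equivalence.

**Corollary 3.3.** *Suppose $\sigma$ is not a polynomial of degree at most $r$. Let $m\le n^{O(1)}$, and let $C\log n\le b\le\mathrm{polylog}(n)$ with $C$ large enough. Allow all algorithms a data-independent table of $\mathrm{polylog}(n)$ bits. For every $\zeta\ge\omega$, the problem $\mathsf{Kernel}_r$ under Assumption 1, with error $2^{-b}$, is solvable in time $n^{\zeta+o(1)}$ if and only if $\mathsf{EdgeClique}_k(n)$ is. The same holds for $\mathsf{Align}_r$ and $\mathsf{Clique}_k(n)$.*

### 3.2 A Single Prediction

One might hope to run kernel regression without forming the matrix. At large width, this does not avoid clique counting.

**Theorem 3.4.** *Let $r=2$, and suppose $\sigma$ is not a polynomial of degree at most two. There are $C,c_2>0$ such that the following holds for large $N$, $n=32N$ and $m\ge n^C$. The problem $\mathsf{Clique}_4(N)$ can be solved in $n^2\,\mathrm{polylog}(nm)$ time from four evaluations, each with error $c_2m^{-1}n^{-3p}$, of a single prediction*

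$$K^{[2]}(x_*,X)\,K^{[2]}(X,X)^{-1}y.$$

### 3.3 Random Inputs

The structure in (2) can be removed at the price of more bits of precision.

**Theorem 3.5.** *Suppose $\sigma$ is not a polynomial of degree at most $r$, and $m\le n^{O(1)}$. There are constants $C_0,C$ with the following property. Let $n=k2^{k-1}N$, fix balanced labels, and draw the inputs independently and uniformly from the unit sphere in dimension $d=C_0n$.*

*Suppose an algorithm, given the entries of $G$ truncated to $\mathrm{polylog}(n)$ bits, solves $\mathsf{Kernel}_r$ to error $2^{-C\log^2n}$ with probability at least $1-1/\log^2n$. Then $O(\log n)$ calls to it and $n^{\omega+o(1)}$ further time solve $\mathsf{EdgeClique}_k(N)$ on every graph with probability $1-o(1)$. The same holds for $\mathsf{Align}_r$ and $\mathsf{Clique}_k(N)$.*

## 4 Conclusion

Under the conditions of Corollary 3.3, the two-layer kernel of label degree $r$ costs what counting $(r+2)$-cliques costs, up to logarithmic factors and square matrix products. This improves on $n^4$ for LANTK-NTH, and any further gain in the exponent would also speed up clique counting. Three questions remain.

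**Coarse accuracy.** Our lower bounds do not exclude fast approximation by sampling neurons. The best trade-off between time and accuracy is open.

**Deeper networks.** The cancellations in Proposition 3.1 use only rotation invariance. Extending the lower bound requires showing that $C_n$ is not too small.

**Low dimension.** Our hard inputs have dimension $\Theta(n)$. The complexity may be lower when $d\ll n$.

## Broader Impact

This work is theoretical. The algorithm has large logarithmic factors and uses fast matrix multiplication, so it need not be faster at present dataset sizes.

## Appendix A Technical Details

### A.1 Structure of the Expected NTH

The *pattern* of a tuple records which of its entries coincide.

**Lemma A.1.**

*(i) For $j\le k$ and a fixed pattern, $T_j$ is a function of the Gram matrix $\Sigma\succ0$ of the distinct inputs. It extends holomorphically to complex symmetric $\Sigma$ with $\operatorname{Re}\Sigma\succ0$.*

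*(ii) For $k$ unit vectors with sufficiently small inner products $g=(g_e)$, indexed by pairs in $[k]$,*

$$T_k=\sum_\nu w_\nu\,g^\nu\prod_{v=1}^k\hat\sigma_{\deg_\nu(v)}.$$

*The sum runs over loopless multigraphs $\nu$ on $[k]$. The weights satisfy $w_\nu\ge0$, and $w_\nu>0$ whenever every $\nu_e\ge1$.*

*Proof.* Take one neuron and give each input its own copy $(a_v,w_v)$ of the parameters. Put $z_v=w_v^\top x_v$. The gradient in the shared parameter is the sum of the gradients in the copies. By induction,

$$T_j=\mathbb E\Big[\prod_{v=2}^j\Big(\sum_{u<v}\big(\partial_{a_u}\partial_{a_v}+G_{uv}\partial_{z_u}\partial_{z_v}\big)\Big)\prod_{v=1}^ja_v\sigma(z_v)\Big],$$

where the copies are set equal after differentiation. Expanding gives

$$T_j=\sum_Fc_F\prod_{e\in F}G_e\cdot\mathbb E\prod_v\sigma^{(\deg_F(v))}(z_v),\tag{3}$$

a sum over forests $F$ on $[j]$. Each $c_F$ is a sum of moments of a standard Gaussian, so $c_F\ge0$. For even $j$, the path $1,2,\dots,j$ has $c_F=\mathbb Ea^j>0$.

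Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Each expectation in (3) is the integral of a polynomially bounded function against $\phi_\Sigma$ or a $z$-derivative of it. For ReLU, this holds by definition, apart from the patterns set to zero. On the convex domain $\operatorname{Re}\Sigma\succ0$, the matrix $\Sigma$ is invertible and

$$\operatorname{Re}\Sigma^{-1}=\Sigma^{-1}(\operatorname{Re}\Sigma)(\Sigma^{-1})^*\succ0.$$

So the integrands are holomorphic in $\Sigma$, with locally uniform Gaussian decay. This proves (i).

For (ii), use $\partial\phi_\Sigma/\partial\Sigma_{uv}=\partial_{z_u}\partial_{z_v}\phi_\Sigma$ for $u\ne v$. At $\Sigma=I$, the derivative $\partial_g^\mu$ of the expectation in (3) equals $\prod_v\hat\sigma_{\deg_{F+\mu}(v)}$. Hence $w_\nu=\sum_{F\le\nu}c_F/(\nu-F)!$. If every $\nu_e\ge1$, the path contributes. ∎

**Lemma A.2.** *Let $\sigma$ be nonconstant. Let $G=I+R$, where $R$ is complex symmetric with zero diagonal and $\|R\|<1/2$. Then the Hermitian part of $H$ is at least $\lambda I/2$. The entries of $K^{[r]}$ extend holomorphically to this domain and are $O(n^r)$ there, uniformly in $m$.*

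*Proof.* We have

$$H=\lambda I+h(0)\mathbf 1\mathbf 1^\top+\sum_{j\ge1}h_jR^{\circ j}.$$

The entrywise power $R^{\circ j}$ is a submatrix of $R^{\otimes j}$, so its norm is at most $\|R\|^j$. Since $h_j\ge0$ and $\sum_{j\ge1}h_j=\lambda$, the last sum has norm at most $\lambda/2$. This proves the first claim.

It follows that $\|e^{-tH}\|\le e^{-\lambda t/2}$ and $\|\rho(t)\|_1\le ne^{-\lambda t/2}$. By Lemma A.1(i) and compactness, all values of $T_j$ in (1) are holomorphic and bounded. So the integrals converge uniformly and $|\Delta_\ell|=O(n^\ell)$. ∎

### A.2 Proof of Lemma 2.1

There are $O(1)$ patterns, and the indicator of each is a product of factors $\mathbf 1\{i_u=i_v\}$ and $\mathbf 1\{i_u\ne i_v\}$. We may therefore fix a pattern.

The Gram matrices allowed by Assumption 1 form a compact set $\mathcal C$ of positive definite matrices. By Lemma A.1(i), there are a power of two $\eta$ and a constant $M$ such that $T_j$ is holomorphic and bounded by $M$ within entrywise complex distance $2\eta$ of $\mathcal C$.

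Divide each coordinate into half-open intervals of length $\eta$. Only $O(1)$ of the resulting boxes meet $\mathcal C$. In such a box, expand around the center in the variables

$$\xi_e=(\Sigma_e-\mathrm{center}_e)/\eta\in[-1/2,1/2].$$

Cauchy's estimate bounds every coefficient by $M$. Truncating at degree $B+O(1)$ in each of the $O(1)$ variables gives error at most $2^{-B}$.

Each monomial, multiplied by the indicators of the box and the pattern, is a product over pairs $u\le v$ of the required form. ∎

### A.3 Proof of Theorem 2.2 and Proposition 2.3

Take $B=Cb$ for a large constant $C$, and fix $\ell\le r$.

**Separating the time integrals.** Let $S$ be the tensor of integrals in (1), and let $H_l$ denote $H$ acting on the $l$th tensor factor. Integrating over the gaps $t_l-t_{l+1}$, with $t_{\ell+1}=0$, gives

$$S=\prod_{l=1}^\ell(H_1+\dots+H_l)^{-1}\,y^{\otimes\ell}.$$

We use the following result of Sachdeva and Vishnoi (2014). For $\epsilon,\epsilon'\in(0,1/2]$, there are $\mathrm{polylog}(1/\epsilon\epsilon')$ pairs of positive numbers $v_q,\tau_q\le\mathrm{poly}(1/\epsilon\epsilon')$ such that $\sum_qv_qe^{-\tau_q\xi}$ approximates $1/\xi$ with relative error $\epsilon$ on $[\epsilon',1]$.

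The operators $H_1+\dots+H_l$ commute and have spectra in $[2^{-b},2^{O(b)}]$. After rescaling, the result with $\epsilon=2^{-B}$ gives

$$\Big\|S-\sum_{q_1,\dots,q_\ell}v_{q_1}\cdots v_{q_\ell}\bigotimes_{l=1}^\ell\rho(\tau_{q_l}+\dots+\tau_{q_\ell})\Big\|_1\le2^{O(b)-B}.\tag{4}$$

The sum has $\mathrm{poly}(B)$ terms, and $v_q,\tau_q\le2^{O(B)}$. The table stores these numbers and the coefficients of Lemma 2.1, each to $O(B)$ bits.

**Computing the residuals.** Lemma 2.1 with $j=2$ gives $H$ to $O(B)$ bits in time $n^2\mathrm{poly}(B)$. To compute $e^{-\tau H}$, divide the exponent by a power of two of size $2^{O(B)}$, sum $O(B)$ Taylor terms, and square $O(B)$ times. The exact matrices are contractions, so each squaring at most triples the error, before rounding. Thus $O(B)$-bit arithmetic suffices, and all vectors in (4) take time $n^{\omega+o(1)}\mathrm{poly}(B)$.

**Reducing to unweighted graphs.** Insert Lemma 2.1 and (4) into (1), with $j=\ell+2$. Since $T_j=O(1)$ and $\|S\|_1\le2^{O(b)}$, the error is $2^{O(b)-B}$. Absorb every factor that depends on one index into a pairwise factor. Then $\Delta_\ell(x_{i_1},x_{i_2})$ becomes a linear combination of $\mathrm{poly}(B)$ sums

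$$\sum_{i_3,\dots,i_j}\ \prod_{u<v}W^{uv}(i_u,i_v).$$

All coefficients and entries have size $2^{O(B)}$, so rounding them to $O(B)$ bits adds error at most $2^{-B}$.

Write each rounded matrix as a signed binary combination of $O(B)$ zero-one matrices, and expand the product. Each of the resulting $\mathrm{poly}(B)$ terms is an instance of $\mathsf{EdgeClique}_j(n)$. If $j<k$, add parts containing one universal vertex each, with their other vertices isolated.

For $\mathsf{Align}_r$, absorb $y_{i_1}y_{i_2}$ into $W^{12}$ and also sum over $i_1,i_2$. A large enough $C$ gives error $2^{-b}$ in both problems. This proves Theorem 2.2.

**Quadratic activations.** If $\deg\sigma\le2$, Wick's formula turns (3) into a polynomial in the Gram entries, valid for all patterns. Treating diagonal entries as vertex weights, each monomial is a multigraph of maximum degree two. Substituting (4) adds only vertex weights.

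Sum out $i_3,\dots,i_j$ one at a time. An index with two distinct neighbors costs one matrix product and is replaced by an edge between them. Any other index costs $O(n^2)$ operations. Degrees never increase, which proves Proposition 2.3. ∎

### A.4 Proof of Proposition 3.1

**The residual does not depend on the graph.** Fix an example $u$ in part $\alpha$. Labels sum to zero in every block, so part $\alpha$ contributes $(h(1)-h(0))y_u$ to $(H^\pm y)_u$.

In a block of another part, $H^\pm_{u,(V,s')}$ depends on $s'$ only through $s'_\alpha$. The label contains $k-2\ge2$ further signs, so this block contributes zero. Hence $H^\pm y=\lambda y$, and

$$\Delta_\ell(x,x')=\frac1{\ell!\,\lambda^\ell}\sum_{i_1,\dots,i_\ell}T_{\ell+2}(x,x',x_{i_1},\dots,x_{i_\ell})\,y_{i_1}\cdots y_{i_\ell}.\tag{5}$$

Both quantities in the proposition are therefore linear combinations of $Z^+-Z^-$, where

$$Z^\pm(U_1,\dots,U_j)=\sum_{u_1\in B_{U_1},\dots,u_j\in B_{U_j}}T_j^\pm(u_1,\dots,u_j)\,y_{u_1}\cdots y_{u_j}.$$

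Here $j\le k$, the vertices may repeat, and $T_j^\pm$ is evaluated with $G^\pm$.

**Case 1: the vertices miss some part $\beta$.** If $\beta\in\{1,2\}$, the two sums agree term by term.

Otherwise, let $\iota$ negate both $s_2$ and $s_\beta$ on every example in part 1, and fix all other examples. This bijection preserves blocks and labels. By (2), $G^-_{\iota u,\iota v}=G^+_{uv}$ whenever $u$ and $v$ lie outside part $\beta$. Since $T_j$ depends only on the pattern and the Gram matrix, $Z^+=Z^-$.

This case covers all terms with $j<k$.

**Case 2: there is one vertex in each part.** Say $U_l\in V_{\pi(l)}$ for a permutation $\pi$. Let $F_\pi(g)$ be $T_k$ on unit vectors in this order, with the inner products $g_e$ indexed by pairs of parts. Put $L=\binom k2$.

If $s^{(\alpha)}$ is the sign vector chosen in part $\alpha$, set $\varepsilon_{\alpha\beta}=s^{(\alpha)}_\beta s^{(\beta)}_\alpha$. The product of the $k$ labels is $\prod_e\varepsilon_e$, and each $\varepsilon\in\{\pm1\}^L$ arises $2^L$ times. Thus

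$$Z^\pm=2^L\sum_\varepsilon\Big(\prod_e\varepsilon_e\Big)F_\pi\Big((\gamma\Pi_e+\delta\chi_e^\pm A_e\varepsilon_e)_e\Big),$$

where $A_e$ indicates adjacency between the chosen vertices.

If some $A_e=0$, summing over $\varepsilon_e$ gives zero. If the vertices form a clique, the fundamental theorem of calculus gives

$$Z^\pm=\pm2^LI_\pi,\qquad I_\pi=\int_{[-\delta,\delta]^L}(\partial F_\pi)(\gamma\Pi+z)\,dz,\qquad\partial=\prod_e\frac{\partial}{\partial g_e}.$$

This proves both identities, with

$$C_n=\frac{2^{L+1}}{r!\,\lambda^r}\sum_\pi I_\pi,\qquad C'_n=\frac{2^{L+1}}{r!\,\lambda^r}\sum_{\pi(1)=1,\ \pi(2)=2}I_\pi.$$

**The size of $I_\pi$.** In Lemma A.1(ii), a term survives $\partial$ only if every $\nu_e\ge1$. All its degrees are then at least $k-1=r+1$. By the definition of $p$, its coefficient vanishes unless all degrees are at least $p$. Consequently,

$$\partial F_\pi(g)=P_\pi(g)+O(|g|^{q+1}),\qquad q=kp/2-L,$$

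where $P_\pi$ is homogeneous of degree $q$ and collects the $p$-regular multigraphs.

Since $k$ is even, each of its coefficients $w_\nu\hat\sigma_p^k\prod_e\nu_e$ is positive. The multigraph with $\nu_e=1+(p-k+1)\Pi_e$ is $p$-regular, so $P_\pi(\Pi)>0$.

Choose $\kappa$ so that $P_\pi\ge P_\pi(\Pi)/2$ on $\Pi+[-\kappa,\kappa]^L$ for every $\pi$. For large $n$, the integrand is then positive and of order $\gamma^q$. Hence $I_\pi=\Theta(\gamma^{q+L})=\Theta(n^{-kp/2})$. ∎

### A.5 Proof of Theorem 3.2

Query $G^+$ and $G^-$ for the input graph, and again for the complete $k$-partite graph. Lemma A.2 gives the stated bound on $H$.

Let $t$ be a desired count and $t_0\ge t$ the corresponding count in the complete graph, which is $N^k$ or $N^{k-2}$. By Proposition 3.1, we obtain $\Gamma t+e$ and $\Gamma t_0+e_0$, where $\Gamma$ is $m^{-r/2}C_n$ or $m^{-r/2}C'_n$.

Blocks have constant size, so a small $c_1$ ensures $|e|,|e_0|\le\Gamma/10$. Then

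$$\Big|t_0\frac{\Gamma t+e}{\Gamma t_0+e_0}-t\Big|=\frac{|t_0e-te_0|}{\Gamma t_0+e_0}\le\frac29,$$

and rounding recovers $t$. ∎

### A.6 Proof of Theorem 3.4

Add a unit test point with $x_*^\top x_u=\gamma\mathbf 1\{y_u=1\}$. The enlarged Gram matrices are still within $1/20$ of the identity. The NTK vector of the test point is $h_*=\mu_0\mathbf 1+\mu_1y$, where

$$\mu_1=\tfrac12\big(h(\gamma)-h(0)\big)\ge\tfrac12h_p\gamma^p.$$

By (2), $\sum_{v\in B_V}H^\pm_{uv}$ depends only on $V$ and the block of $u$, and not on the sign $\pm$. So $H^+$ and $H^-$ preserve the space of block-constant vectors and agree on it. Therefore

$$(H^\pm)^{-1}h_*=\xi+\mu_1y/\lambda$$

for one block-constant vector $\xi$.

Write $\Delta=\Delta_2(X,X)$ and $\Delta_*=\Delta_2(x_*,X)$. Their entries are $O(n^2)$ by (5). For $m\ge n^C$, the Neumann series shows that the prediction equals

$$\frac{h_*^\top y}{\lambda}+\frac1{m\lambda}\Big(\Delta_*y-\xi^\top\Delta y-\frac{\mu_1}{\lambda}y^\top\Delta y\Big)+O\big(n^{C'}m^{-2}\big),$$

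with $C'$ independent of $C$. Three of these terms are the same for $G^+$ and $G^-$.

- The term $h_*^\top y$ does not involve the sign.
- The term $\Delta_*y$ involves only three training examples at a time, so Case 1 of Section A.4 applies. The map $\iota$ preserves labels, and hence inner products with $x_*$.
- In $\xi^\top\Delta y$, Case 1 again handles tuples that miss a part. Take a tuple meeting all parts, with first entry in part $\alpha$ and second in part $\beta$. Negating $s^{(\alpha)}_\beta$ and $s^{(\beta)}_\alpha$ preserves its Gram matrix and the factor from $\xi$, but negates the second label. These tuples therefore cancel in pairs.

By Proposition 3.1, the predictions differ by

$$-\frac{\mu_1C_n}{m\lambda^2}\cdot\#\{4\text{-cliques}\}+O\big(n^{C'}m^{-2}\big).$$

The coefficient is independent of the graph and has magnitude $\Omega(m^{-1}n^{-3p})$. Take $C>C'+3p$ and finish as in Section A.5. ∎

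### A.7 Proof of Theorem 3.5

It suffices to answer the four queries of Theorem 3.2 to error $n^{-C_2}$, for a suitable constant $C_2$. Order their examples to match the given labels, and let $I+R_0$ be one of the queries.

Draw a random Gram matrix $I+W$ as in the theorem. We use two standard facts.

1. With probability at least $1-2e^{-n/2}$, all singular values of an $n\times d$ Gaussian matrix lie within $2\sqrt n$ of $\sqrt d$ (Davidson and Szarek, 2001). Its row norms then lie in the same interval. Normalizing the rows gives $\|W\|\le1/20$ if $C_0$ is large. Call this event $\mathcal E$.
2. The off-diagonal entries of $W$ have joint density proportional to $\det(I+W)^{(d-n-1)/2}$ on $\{I+W\succ0\}$ (Muirhead, 1982, Section 5.1).

Define

$$R(\theta)=(1-\theta)W+\theta R_0,\qquad D=\lceil C_3\log_2n\rceil,\qquad\theta_*=4^{-D},$$

where $C_3$ is a large constant. We call the algorithm on $I+R(\theta_j)$ for $\theta_j=j\theta_*/D$, $0\le j\le D$.

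**All calls succeed with high probability.** On $\mathcal E$, we have $\|R(\theta_j)\|\le1/20$ and $\|R(\theta_j)-W\|\le\theta_*/10$. So the densities at $W$ and $R(\theta_j)$ differ by a factor $e^{O(dn\theta_*)}$. The map $W\mapsto R(\theta_j)$ has Jacobian $(1-\theta_j)^{\binom n2}$. Both factors are $1+o(1)$.

By a change of variables, the probability that $\mathcal E$ holds and call $j$ fails is at most $2/\log^2n$. A union bound over the $4(D+1)$ calls gives failure probability $o(1)$.

Finite-precision sampling suffices. If the algorithm reads $b'$ bits, compute $R(\theta_j)$ to error $2^{-b'}n^{-5}$, in time $n^{\omega+o(1)}$. Each off-diagonal entry has density $O(\sqrt d)$, so its truncation is wrong with probability $O(\sqrt d\,n^{-5})$. The total over all entries and calls is $o(1)$.

**Extrapolating to the hard instance.** Let $\varphi(\theta)$ be an entry of $K^{[r]}$, or the alignment, at $I+R(\theta)$. On $\mathcal E$, we have $\|R(\theta)\|\le9/20$ for complex $|\theta|\le4$. By Lemma A.2, $\varphi$ is holomorphic there and bounded by $M=O(n^k)$. Its Taylor polynomial $Q$ of degree $D$ therefore satisfies

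$$|\varphi(\theta)-Q(\theta)|\le M4^{-D}|\theta|^{D+1}\qquad(|\theta|\le1).$$

Interpolate the $D+1$ answers by a polynomial of degree $D$, and evaluate it at $1$. The absolute values of the Lagrange weights sum to at most

$$\sum_{j=0}^D\frac{(D/\theta_*)^D}{j!\,(D-j)!}\le(2e/\theta_*)^D.$$

If each answer has error at most $\eta$, the resulting estimate of $\varphi(1)$ has error at most

$$M4^{-D}+(2e/\theta_*)^D\big(M4^{-D}\theta_*^{D+1}+\eta\big)\le2M2^{-D}+2^{O(D^2)}\eta.$$

Choose $C_3$ large, and then take $\eta=2^{-C\log^2n}$ with $C$ large. The error is then at most $n^{-C_2}$. Interpolation costs $\mathrm{polylog}(n)$ per entry, which completes the proof. ∎
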